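\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theo}[defn]{Theorem}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}

\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\soc}{soc}
\DeclareMathOperator{\mob}{mob}
\newcommand{\gauss}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}

\title{Enumerable lattices: duality, spheres and classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{KS}, Kendziorra and Schmidt introduced enumerable lattices as alphabets for network coding. They proved that a down-enumerable lattice of type $(s^n)$ is enumerable, provided that it is self-dual and that its cycles extend to height $s$. We remove both provisos and prove the converse. A finite semi-primary lattice is enumerable if and only if it is down-enumerable of some type $(s^n)$, and this holds if and only if the size of a sphere depends only on its radius and the type of its center. For all enumerable lattices we give a closed formula for the sphere sizes. Finally, we classify these lattices up to isomorphism: by rooted trees for $n=2$, by finite chain rings for $n\ge4$, and for $n=3$ in terms of primary lattices, which include the finite projective planes.
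\end{abstract}

\begin{flushleft}
\begin{small}2020 \textit{Mathematics Subject Classification:} 06C05, 05A15, 94B65, 51C05.\end{small}
\end{flushleft}

\section{Introduction}

In the approach of K\"otter and Kschischang \cite{KK} to random network coding, a codeword is a subspace of a finite vector space. Kendziorra and Schmidt \cite{KS} replaced the subspace lattice by a finite modular lattice with the metric $d(u,v)=h(u\vee v)-h(u\wedge v)$. To evaluate their packing and covering bounds one has to know the sizes of spheres. They therefore considered semi-primary lattices, in which each element has a partition as its \emph{type}. Such a lattice is \emph{down-enumerable} if the number $\alpha(\varphi,\mu)$ of elements of type $\mu$ below an element of type $\varphi$ does not depend on the choice of that element. It is \emph{up-enumerable} if the same holds for the number $\beta(\varphi,\mu)$ of such elements above it, and \emph{enumerable} if it has both properties.

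Their duality theorem \cite[Theorem 4.2]{KS} concerns a down-enumerable lattice of type $\lambda=(s^n)$ which is self-dual and in which every cycle lies below a cycle of height $s$. It states that the lattice is enumerable, with $\beta(\mu,\varphi)=\alpha(\lambda-\mu,\lambda-\varphi)$. If $\alpha$ is known, the sphere sizes can then be found by a recursion \cite[Section 4.2]{KS}.

In this paper we turn this sufficient condition into a characterization and determine the lattices which satisfy it. For finite semi-primary lattices we prove the following.
\begin{itemize}
\item Down-enumerability can be tested on the elements of the types $(\delta+1,1)$, and it forces a product formula for $\alpha$ (Theorem \ref{down}).
\item The duality theorem needs neither self-duality nor the hypothesis on cycles, and its remaining hypotheses are necessary. Moreover, enumerability already follows from up-enumerability, and also from the property it was designed to guarantee: that sphere sizes depend only on the radius and the type of the center (Theorem \ref{main}).
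\item In an enumerable lattice, the distances from a given element to the elements of a given type are counted by a single sum of explicit products (Theorem \ref{sphere}).
\item An enumerable lattice is a product of chains of equal length, a lattice built from a spherically symmetric tree, or a subdivision of a primary lattice (Theorem \ref{class}).
\end{itemize}

The closest further work is the thesis of Tesler \cite{Tesler}. He extended the enumeration of subgroups of abelian $p$-groups (see \cite{Butler}) to \emph{$q$-regular} semi-primary lattices, in which every interval of length two is a chain or has $q+1$ atoms. For these lattices our formulas for $\alpha$ and $\beta$ should be regarded as known. Polynomial counts are also known for subrepresentations of nilpotent representations of cyclic quivers \cite{Guo}, and some of our subdivisions are lattices of this kind. We assume neither regularity nor a representation by modules. Indeed, for all $s,n\geq2$ there are enumerable lattices of type $(s^n)$ which are not $q$-regular for any $q$. Modular lattices satisfying a different counting condition, rank symmetry of all intervals, were classified by Regonati \cite{Regonati}.

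The lattices which we build from trees are finite versions of an example of Hirai \cite[Example 3.2]{Hirai}. Our reduction to primary lattices is analogous to Scharlau's reduction of weak spherical buildings to thick ones \cite{Scharlau}. For $n\ge4$ the primary lattices are coordinatized by the theorems of J\'onsson and Monk \cite{JM,Monk}. For $n=3$ they include all finite projective planes, and we do not classify them further.

Section \ref{prelim} collects the necessary lattice theory. Section \ref{enum} contains the formula for $\alpha$, the duality theorem with its converse, and the computation of sphere sizes. The classification is given in Section \ref{classification}.

\section{Preliminaries}\label{prelim}

All lattices are finite, and the lattice $L$ under consideration has more than one element. We write $h$ for the height function and $L^*$ for the dual lattice. The material of this section is essentially known (see \cite{Birkhoff,JM,Tesler}). We prove the lemmas in the form in which we need them.

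\subsection{Modular lattices}

Let $L$ be modular. We use the following standard facts \cite{Birkhoff}. One has $h(x)+h(y)=h(x\vee y)+h(x\wedge y)$, and $a\mapsto a\wedge x$ is an isomorphism from $[y,x\vee y]$ onto $[x\wedge y,x]$. Elements $z_1,\dots,z_k$ are independent if and only if the height of their join is the sum of their heights. In that case $(x_i)\mapsto\bigvee x_i$ is a lattice embedding of $\prod[0,z_i]$ into $L$. The lattice is complemented if and only if $1$ is a join of atoms, if and only if $0$ is a meet of coatoms, and then all its intervals are complemented.

Let $\rho x$ be the meet of the lower covers of $x$ and $\sigma x$ the join of its upper covers, where $\rho0=0$ and $\sigma1=1$. Then
\begin{equation}\label{adj}
\rho x\le w\iff x\le\sigma w,
\end{equation}
because both sides say that $[x\wedge w,x]\cong[w,x\vee w]$ is complemented. In particular $\rho$ preserves joins. We put $\soc x=x\wedge\sigma0$; this is the join of the atoms below $x$. The M\"obius function is denoted by $\mob$ and the Gaussian coefficient by $\gauss ab_q$. For $q=1$ the latter is the binomial coefficient.

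\begin{lemma}\label{geom}
Let $G$ be a modular lattice whose top is the join of independent atoms $b_1,\dots,b_k$. For $i\ne j$ let $p_{ij}+1$ be the number of atoms below $b_i\vee b_j$. We call the $p_{ij}$ the \emph{line orders}.
\begin{itemize}
\item[(a)] If $i,j,l$ are distinct and two of $p_{ij},p_{il},p_{jl}$ exceed $1$, then all three are equal.
\item[(b)] $G$ has $\sum_i\prod_{j<i}p_{ij}$ atoms and equally many coatoms, and
\[
\sum_{x\in G}\mob(x,1)\,t^{h(x)}=\prod_{i=1}^k\Big(t-\prod_{j<i}p_{ij}\Big).
\]
\item[(c)] The element $\bigvee_{i\in I}b_i$ has $\prod_{i\in I,\,j\notin I}p_{ij}$ complements.
\item[(d)] If all $p_{ij}$ equal $q$, then every interval of length $a$ has $\gauss ab_q$ elements of relative height $b$.
\end{itemize}
\end{lemma}

\begin{proof}
By the theorem of Birkhoff and Menger \cite[Chapter IV]{Birkhoff}, $G$ is a direct product of two-element chains, lattices of length two with at least three atoms, and subspace lattices of nondegenerate projective spaces of dimension at least two. Each $b_i$ belongs to one factor, and the $b_i$ in a factor span it. If $b_i$ and $b_j$ belong to different factors, then $p_{ij}=1$. Otherwise $p_{ij}$ is the order $q\ge2$ of their common factor. This proves (a).

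For a single factor, (b)--(d) are the classical counts in a projective geometry of order $q$. In a product the numbers of atoms and of coatoms add, while the polynomials and the numbers of complements multiply. In (d) the lattice is Boolean or has only one factor.
\end{proof}

\subsection{Partitions}

Partitions are ordered componentwise. We write $|\mu|$ for the sum of the parts of $\mu$ and $\mu'$ for its conjugate, so $\mu'_j$ counts the parts of size at least $j$. The partition $\lambda=(s^n)$ with $n$ parts equal to $s$ is called \emph{rectangular}. For $\mu\le\lambda=(s^n)$ we put $\lambda-\mu=(s-\mu_n,\dots,s-\mu_1)$.

\subsection{Semi-primary lattices}

An element $z$ is a \emph{cycle} if $[0,z]$ is a chain. In that case $z(k)$ denotes the element of height $\min\{k,h(z)\}$ below $z$. A modular lattice $L$ is \emph{semi-primary} if in both $L$ and $L^*$ every element is a join of cycles. A \emph{basis} of $y$ is a family of independent nonzero cycles with join $y$. We quote four results of J\'onsson and Monk \cite[4.4, 4.9, 4.11, 4.14]{JM} on a semi-primary lattice $L$.
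\begin{itemize}
\item[(J1)] Every interval of $L$ is semi-primary.
\item[(J2)] Every $y\in L$ has a basis. The partition $\tp(y)$ formed by the heights of its members, the \emph{type} of $y$, does not depend on the basis.
\item[(J3)] The type $\tp(L):=\tp(1)$ of $L$ equals the type of $L^*$.
\item[(J4)] Nonzero cycles $z_i$ are independent if and only if the atoms $z_i(1)$ are.
\end{itemize}
The \emph{rank} $\rk y$ is the number of parts of $\tp(y)$, and $L_\mu$ is the set of elements of type $\mu$. For the rest of this section $L$ is semi-primary.

\begin{lemma}\label{shift}
Let $z_1,\dots,z_k$ be a basis of $y$.
\begin{itemize}
\item[(a)] We have $\rho^jy=\bigvee_i\rho^jz_i$ and $y\wedge\sigma^j0=\bigvee_iz_i(j)$. Hence
\[
\rk y=h(y)-h(\rho y)=h(\soc y),\qquad \tp(y)'_{j+1}=\rk\rho^jy,
\]
and rank and type are monotone.
\item[(b)] The map $\rho$ is an isomorphism from $[\soc y,y]$ onto $[0,\rho y]$.
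\item[(c)] Every nonzero cycle $w\le\rho y$ equals $\rho z$ for some cycle $z\le y$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first formula holds because $\rho$ preserves joins. An atom below $y$ but not below $\bigvee z_i(1)$ would, by (J4), be independent of $z_1,\dots,z_k$, which is absurd. This gives the second formula for $j=1$, and with it the statements on rank and type. For general $j$, the element $x=y\wedge\sigma^j0$ lies above $\bigvee z_i(j)$ and satisfies $\rho^jx=0$. So
\[
h(x)=\sum_{a<j}\rk\rho^ax\le\sum_{a<j}\rk\rho^ay=h\Big(\bigvee_i z_i(j)\Big).
\]

(b) Every $x\in[\soc y,y]$ has rank $k$, so $h(\rho x)=h(x)-k$. If $x,x'$ lie in this interval and $\rho x\le\rho x'$, then $\rho(x\vee x')=\rho x'$. Hence $h(x\vee x')=h(x')$ and $x\le x'$. For surjectivity let $w\le\rho y$. The interval $[w,y]$ contains all lower covers of $y$. By (a), applied in this interval, its socle $x=y\wedge\sigma w$ has height $h(w)+k$ in $L$. Since $x\ge\soc y$ and $\rho x\le w$, comparing heights gives $\rho x=w$.

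(c) By (b), $w=\rho x$ for some $x\le y$. Write $x$ as a join of cycles and use that $w$ is join-irreducible.
\end{proof}

\begin{lemma}\label{frame}
Let $z_1,\dots,z_n$ be independent nonzero cycles, and let $u=\bigvee z_i(k_i)$ with $0\le k_i\le h(z_i)$.
\begin{itemize}
\item[(a)] For $i\neq j$, $1\le k\le h(z_i)$ and $1\le l\le h(z_j)$, the number of lower covers of $z_i(k)\vee z_j(l)$ depends only on $i$, $j$ and $k-l$. We denote it by $q_{ij}(k-l)+1$.
\item[(b)] Let $I$ be a set of indices with $k_i<h(z_i)$, and let $v=u\vee\bigvee_{i\in I}z_i(k_i+1)$. The elements $u\vee z_i(k_i+1)$, $i\in I$, are independent atoms of $[u,v]$ with join $v$ and line orders $q_{ij}(k_i-k_j)$.
\item[(c)] The interval $[\rho u,u]$ has the line orders $q_{ij}(k_i-k_j)$ on the index set $\{i: k_i>0\}$. If the $z_i$ form a basis of $1$, then $[u,\sigma u]$ has these line orders on the index set $\{i:k_i<h(z_i)\}$, and the type of $[u,1]$ has the parts $h(z_i)-k_i$.
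\end{itemize}
\end{lemma}

\begin{proof}
(a) If $k,l\ge2$, then $y=z_i(k)\vee z_j(l)$ satisfies $\soc y\le\rho y$. By Lemma \ref{shift}(b), $y$ has as many lower covers as $\rho y=z_i(k-1)\vee z_j(l-1)$.

(b) Independence follows from the embedding of $\prod[0,z_i]$. For $y=z_i(k_i+1)\vee z_j(k_j+1)$ the embedding gives $u\wedge y=\rho y$, so $[u,u\vee y]\cong[\rho y,y]$.

(c) The first claim is (b) applied to $\rho u$. If the $z_i$ form a basis of $1$, then the $u\vee z_i$ are cycles of $[u,1]$ with join $1$. Their relative heights $h(z_i)-k_i$ add up to the length of $[u,1]$, so they are independent. This gives the type, and Lemma \ref{shift}(a) gives $\sigma u=\bigvee z_i(k_i+1)$. Now apply (b).
\end{proof}

The next lemma shows that the hypothesis on cycles in \cite[Theorem 4.2]{KS} is automatic. Under that hypothesis, its second part is \cite[Lemma 4.9]{KS}.

\begin{lemma}\label{rect}
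Let $\tp(L)=\lambda=(s^n)$. For independent nonzero cycles $w_1,\dots,w_k$ there is a basis $z_1,\dots,z_n$ of $1$ with $w_i\le z_i$ for $i\le k$. An element of type $\mu$ in $L$ has type $\lambda-\mu$ in $L^*$.
\end{lemma}

\begin{proof}
A nonzero cycle of height less than $s$ lies below $\sigma^{s-1}0=\rho1$, so it is covered by a cycle, by Lemma \ref{shift}(c). Complete the $w_i(1)$ to $n$ independent atoms. Then extend the $w_i$ and the new atoms to cycles of height $s$. These are independent by (J4), so their join is $1$. For the second statement, apply this to a basis of the given element and use Lemma \ref{frame}(c) and (J3).
\end{proof}

\section{Enumerable lattices and spheres}\label{enum}

We first recall the definitions from \cite{KS}. A semi-primary lattice $L$ is \emph{down-enumerable}, respectively \emph{up-enumerable}, if for all $\varphi$ and $\mu$ the number
\[
\alpha(\varphi,\mu)=|\{v\in L_\mu: v\le u\}|,\quad\text{respectively}\quad\beta(\varphi,\mu)=|\{v\in L_\mu: v\ge u\}|,
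\]
is the same for all $u\in L_\varphi$. It is \emph{enumerable} if it is both. The \emph{sphere} of radius $r$ with center $u$ is $S(u,r)=\{v: d(u,v)\le r\}$, and $S(u,r,\mu)=S(u,r)\cap L_\mu$. All these counts will be controlled by the following local condition.

\begin{defn}
Let $L$ be semi-primary of type $\lambda$, and let $s=\lambda_1$. We say that $L$ has the \emph{order sequence} $(q_0,\dots,q_{s-1})$ if, for $0\le\delta<s$, every element of type $(\delta+1,1)$ has exactly $q_\delta+1$ lower covers. A chain has no such elements, and we assign to it the sequence $(1,\dots,1)$.
\end{defn}

If $L$ has an order sequence, then the numbers in Lemma \ref{frame} are $q_{ij}(\delta)=q_{|\delta|}$.

\subsection{Down-enumerable lattices}

For a constant order sequence, the formula below is the classical one for the number of subgroups of given type in an abelian $p$-group \cite{Butler}.

\begin{theo}\label{down}
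A finite semi-primary lattice is down-enumerable if and only if it has an order sequence. In that case, for $\mu\le\varphi\le\tp(L)$,
\begin{equation}\label{alpha}
\alpha(\varphi,\mu)=\prod_{j\ge1}\Bigg(\gauss{\varphi'_j-\mu'_{j+1}}{\mu'_j-\mu'_{j+1}}_{q_0}\ \prod_{i=1}^{\mu'_{j+1}}q_{\mu_i-j}^{\,\varphi'_j-\mu'_j}\Bigg),
\end{equation}
and $\alpha(\varphi,\mu)=0$ if $\mu\not\le\varphi$.
\end{theo}

\begin{proof}
In a down-enumerable lattice the number of lower covers of an element depends only on its type, so there is an order sequence. Conversely, suppose that there is one, and let $y\in L_\varphi$. Since types are monotone, we may assume $\mu\le\varphi$. We show by induction on $\varphi_1$ that (\ref{alpha}) counts the $x\le y$ of type $\mu$. The case $y=0$ is trivial.

Let $\bar\mu$ and $\bar\varphi$ arise by subtracting $1$ from every nonzero part, and put $n=\varphi'_1$, $l=\mu'_1$, $k=\mu'_2$. An element $x$ has type $\mu$ if and only if $w=\rho x$ has type $\bar\mu$ and $b=\soc x$ has height $l$. As $\rho y$ has type $\bar\varphi$, the number of $w\le\rho y$ of type $\bar\mu$ is, by induction, the product of the factors with $j\ge2$ in (\ref{alpha}). For each $w$, Lemma \ref{geom}(d) gives $\gauss{n-k}{l-k}_{q_0}$ elements $b\in[\soc w,\soc y]$ of height $l$. We fix $w$ and $b$ and count the corresponding $x$.

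By Lemma \ref{shift}(c) there are cycles $z_1,\dots,z_k\le y$ of heights $\mu_1,\dots,\mu_k$ such that the $\rho z_i$ form a basis of $w$. Complete $z_1(1),\dots,z_k(1)$ by atoms $z_{k+1},\dots,z_l$ to a basis of $b$, and by further atoms $z_{l+1},\dots,z_n$ to a basis of $\soc y$. By (J4), $z_1,\dots,z_n$ are independent. Their join $g$ satisfies $\rho g=w$. With $c=w\vee\soc y$ we have
\[
h(g)=h(w)+n,\qquad h(c)=h(w)+n-k,\qquad h(w\vee b)=h(w)+l-k.
\]
We claim that the $x\le y$ with $\rho x=w$ and $\soc x=b$ are exactly the complements of $c$ in $[w\vee b,g]$.

For such an $x$ we have $\rho(x\vee g)=w$, hence $h(x\vee g)\le h(w)+n$ and $x\le g$. Modularity gives $x\wedge c=w\vee b$. Since $h(x)=h(w)+l$, it follows that $x\vee c=g$. Conversely, let $x$ be a complement. Then $x\vee\soc y=g$, so $\rho x=\rho g=w$. Also $h(x)=h(w)+l$, so $\rk x=l$, and $b\le x$ gives $\soc x=b$. This proves the claim.

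By Lemmas \ref{frame}(b) and \ref{geom}(c), the number of these complements is $\prod_{i\le k}q_{\mu_i-1}^{\,n-l}$. Together with the number of choices for $b$, this is the factor with $j=1$ in (\ref{alpha}).
\end{proof}

\subsection{The duality result and its converse}

The aim of this subsection is the following theorem.

\begin{theo}\label{main}
For a finite semi-primary lattice $L$ of type $\lambda$ the following are equivalent.
\begin{itemize}
\item[(i)] $L$ is enumerable.
\item[(ii)] $L$ is up-enumerable.
\item[(iii)] $\lambda$ is rectangular and $L$ is down-enumerable.
\item[(iv)] $\lambda$ is rectangular and $L$ has an order sequence.
\item[(v)] For every $r$, the size of $S(u,r)$ depends only on the type of $u$.
\item[(vi)] For $r=1$ and for $r=h(1)-1$, the size of $S(u,r)$ depends only on the type of $u$.
\end{itemize}
If they hold, then for all $\mu,\varphi\le\lambda$
\begin{equation}\label{beta}
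\beta(\mu,\varphi)=\alpha(\lambda-\mu,\lambda-\varphi).
\end{equation}
\end{theo}

The first lemma takes the place of self-duality.

\begin{lemma}\label{dual}
If $L$ has type $(s^n)$ and an order sequence, then $L^*$ has the same order sequence.
\end{lemma}

\begin{proof}
Let $u$ have type $(\delta+1,1)$ in $L^*$. By Lemma \ref{rect} there is a basis of $1$ in $L$ such that
\[
u=z_1\vee\dots\vee z_{n-2}\vee z_{n-1}(s-1)\vee z_n(s-1-\delta).
\]
By Lemma \ref{frame}(c), the interval $[u,\sigma u]$ has length two and $q_\delta+1$ atoms. These are the lower covers of $u$ in $L^*$.
\end{proof}

\begin{lemma}\label{tworadii}
Condition (vi) implies condition (iv).
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_n$ be a basis of $1$ with $h(z_i)=\lambda_i$. We have $d(u,v)=h(1)$ exactly when $v$ is a complement of $u$. So $S(u,h(1)-1)\ne L$ exactly when $u$ has a complement. The cycle $z_n$ has one. If $\lambda_1>\lambda_n$, then $z_1(\lambda_n)$ is a nonzero element below every coatom, and has none. The two elements have the same type, so $\lambda=(s^n)$. We may assume $n\ge2$.

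Let $c^-(u)$ and $c^+(u)$ be the numbers of lower and upper covers of $u$. Then $\deg u:=c^-(u)+c^+(u)=|S(u,1)|-1$ depends only on $\tp(u)$. Throughout the proof we compute $c^\pm$ by Lemmas \ref{frame}(c) and \ref{geom}(b).

Let $N$ be the number of atoms of $L$ and $Q_i=\prod_{j\ne i}q_{ij}(0)$. Then $\deg z_i=1+N-Q_i$, so all $Q_i$ have the same value $Q$. Next,
\[
\deg(z_i\vee z_j)=q_{ij}(0)+1+N-Q-Q/q_{ij}(0).
\]
This is strictly increasing in $q_{ij}(0)$, so all $q_{ij}(0)$ have the same value $q_0$. By Lemma \ref{geom}(d), every element of type $(1,1)$ has $q_0+1$ lower covers. In particular $q_0$ does not depend on the basis.

For $0<\delta<s$ we have
\[
\deg z_i(\delta)=1+\gauss{n-1}{1}_{q_0}+E_\delta,\qquad\text{where } E_\delta=\prod_{j\ne i}q_{ij}(\delta).
\]
Thus $E_\delta$ depends neither on $i$ nor on the basis. By Lemma \ref{rect}, every element of type $(\delta+1,1)$ equals $z_1(\delta+1)\vee z_2(1)$ for some basis. It therefore suffices to show that $q_{ij}(\delta)$ does not depend on $j$, for then it equals $E_\delta^{1/(n-1)}$. This is trivial for $n=2$. For $q_0>1$ it follows from Lemma \ref{geom}(a), applied to $[u,\sigma u]$ with $u=z_i(\delta)$.

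There remains the case $n\ge3$, $q_0=1$. Here the same lemma shows:
\begin{equation}\label{atmost}
\text{for given $i$ and $0<\delta<s$, at most one $j$ has $q_{ij}(\delta)>1$.}
\end{equation}
We prove that all $E_\delta$ equal $1$. Otherwise let $\delta$ be minimal with $q:=E_\delta>1$. For every $i$ there is then a unique $\tau(i)\ne i$ with $q_{i\tau(i)}(\delta)=q$. For $i\ne j$ consider $u_{ij}=z_i(\delta)\vee z_j(1)$. These elements have the same type, and $c^-(u_{ij})=q_{ij}(\delta-1)+1=2$. Hence $c^+(u_{ij})$ is constant.

Case 1: $\delta>1$. By minimality of $\delta$, the only line order of $[u_{ij},\sigma u_{ij}]$ which can exceed $1$ is that of the pair $\{i,\tau(i)\}$, and it does so exactly when $j\neq\tau(i)$. So $c^+(u_{ij})=n$ for $j=\tau(i)$, and $c^+(u_{ij})=n+q-1$ otherwise. Both occur since $n\ge3$, a contradiction.

Case 2: $\delta=1$. The line orders of $[u_{ij},\sigma u_{ij}]$ which exceed $1$ belong to $\{i,\tau(i)\}$ if $\tau(i)\ne j$, and to $\{j,\tau(j)\}$ if $\tau(j)\ne i$. These pairs are disjoint by Lemma \ref{geom}(a). Thus
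\[
c^+(u_{ij})=n+(q-1)(2-\varepsilon),
\]
where $\varepsilon$ counts how many of the equations $\tau(i)=j$ and $\tau(j)=i$ hold. So $\varepsilon$ is the same for all pairs, and summing over them gives $\varepsilon\binom n2=n$. Hence $n=3$ and $\varepsilon=1$, and we may assume that $\tau$ is the cycle $1\mapsto2\mapsto3\mapsto1$.

Now compare $u=z_1(2)\vee z_2(1)$ with $u'=z_1(2)\vee z_3(1)$. From $q_{12}(1)=q_{23}(1)=q$ we get $\deg u\ge2(q+1)\ge6$. From $q_{13}(1)=q_{32}(1)=1$ we get $c^-(u')=2$, and also $c^+(u')=2$ if $s=2$. If $s>2$, then Lemma \ref{geom}(a) in $[u,\sigma u]$ gives $q_{13}(2)=q$. So $q_{12}(2)=1$ by (\ref{atmost}), and $c^+(u')=3$. In either case $\deg u'\le5$, although $u$ and $u'$ have the same type. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Conditions (iii) and (iv) are equivalent by Theorem \ref{down}. Assume (iv). By Lemma \ref{dual} and Theorem \ref{down}, both $L$ and $L^*$ are down-enumerable, with the same function $\alpha$. Let $u\in L_\mu$. By Lemma \ref{rect}, $u$ has type $\lambda-\mu$ in $L^*$, and the elements of $L_\varphi$ above $u$ are the elements of type $\lambda-\varphi$ below $u$ in $L^*$. This proves (i) and (\ref{beta}).

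Clearly (i) implies (ii). Assume (ii), and let $z_1,\dots,z_n$ be a basis of $1$ with $h(z_i)=\lambda_i$. The atom $z_1(1)$ lies below a cycle of height $\lambda_1$, hence so does the atom $z_n(1)$. Thus $z_n(1)\le\rho^{\lambda_1-1}1=\bigvee_i\rho^{\lambda_1-1}z_i$, which forces $\lambda_n=\lambda_1$. By Lemma \ref{rect} the types in $L$ and $L^*$ now determine each other, so $L^*$ is down-enumerable. Therefore $L^*$ has an order sequence, and Lemma \ref{dual}, applied to $L^*$, gives (iv).

That (i) implies (v) is shown in \cite[Section 4.2]{KS}. It also follows from Theorem \ref{sphere}, whose proof uses only the implications established so far. Finally, (v) implies (vi), and (vi) implies (iv) by Lemma \ref{tworadii}.
\end{proof}

\subsection{Sphere size computation}

Together with (\ref{alpha}), the next theorem expresses all sphere sizes through the type of the lattice and its order sequence.

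\begin{theo}\label{sphere}
Let $L$ be enumerable of type $\lambda$ with order sequence $(q_\delta)$. For $u\in L_\varphi$ and $\mu\le\lambda$,
\[
\sum_{v\in L_\mu}t^{h(u\wedge v)}=\sum_{\vartheta\le\varphi,\ \vartheta\le\mu}\alpha(\varphi,\vartheta)\,\alpha(\lambda-\vartheta,\lambda-\mu)\,\chi_\vartheta(t),
\]
where
\[
\chi_\vartheta(t)=t^{|\vartheta|-\vartheta'_1}\prod_{i=1}^{\vartheta'_1}\Big(t-\prod_{j<i}q_{\vartheta_j-\vartheta_i}\Big).
\]
The size of $S(u,r,\mu)$ is the sum of the coefficients of the powers $t^i$ with $2i\ge|\varphi|+|\mu|-r$ in the first polynomial.
\end{theo}

\begin{proof}
Let $y\in L_\vartheta$. For $x<y$ we have $\mob(x,y)=0$ unless $x$ is a meet of lower covers of $y$. So Lemmas \ref{frame}(c) and \ref{geom}(b), applied to $[\rho y,y]$, give $\sum_{x\le y}\mob(x,y)t^{h(x)}=\chi_\vartheta(t)$. By M\"obius inversion,
\[
t^{h(u\wedge v)}=\sum_{y\le u\wedge v}\chi_{\tp(y)}(t).
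\]
We sum this over $v\in L_\mu$. There are $\alpha(\varphi,\vartheta)\beta(\vartheta,\mu)$ pairs $(y,v)$ with $\tp(y)=\vartheta$, and (\ref{beta}) gives the formula. The last statement follows from $d(u,v)=|\varphi|+|\mu|-2h(u\wedge v)$.
\end{proof}

\section{Classification}\label{classification}

By Theorem \ref{main}, an enumerable lattice has a type $(s^n)$. We describe two constructions and show that, apart from products of chains, they give all enumerable lattices.

\begin{defn}
For positive integers $q_0,\dots,q_{s-1}$ consider the rooted tree of depth $s$ in which the root has $q_0+1$ children and every vertex of depth $\delta$, $0<\delta<s$, has $q_\delta$ children. Let $|v|$ be the depth of $v$ and $d_T$ the distance in the tree. We define $T(q_0,\dots,q_{s-1})$ as the set of pairs $(v,a)$ with $|v|\le a\le2s-|v|$ and $a\equiv|v|\pmod 2$, ordered by
\[
(v,a)\le(w,b)\iff d_T(v,w)\le b-a.
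\]
\end{defn}

\begin{defn}
Let $1\le e\le s$ and $m=\lceil s/e\rceil$, and let $P$ be semi-primary of type $(m^n)$ with $n\geq2$. The \emph{subdivision} $P\langle e,s\rangle$ is the set of sequences $X=(X_0\ge X_1\ge\cdots)$ in $P$ with $X_{i+e}=\rho X_i$ for all $i$ and $X_s=0$, ordered componentwise.
\end{defn}

A semi-primary lattice is \emph{primary} if none of its intervals of length two has exactly two atoms. A \emph{finite chain ring} of length $m$ is a finite ring, not necessarily commutative, whose left ideals form a chain of length $m$. These are the finite completely primary uniserial rings of \cite{JM}.

\begin{theo}\label{class}
Up to isomorphism, the enumerable lattices of type $(s^n)$ are exactly the following.
\begin{itemize}
\item[(a)] For $n=1$, the chain of length $s$.
\item[(b)] For $n=2$, the lattices $T(q_0,\dots,q_{s-1})$ with arbitrary positive integers $q_\delta$. The order sequence is $(q_0,\dots,q_{s-1})$.
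\item[(c)] For $n\ge3$, the product of $n$ chains of length $s$, with order sequence $(1,\dots,1)$, and the lattices $P\langle e,s\rangle$, where $1\le e\le s$ and $P$ is a finite primary lattice of type $(m^n)$, $m=\lceil s/e\rceil$. For the latter there is $q\ge2$ with $q_\delta=q$ if $e\mid\delta$ and $q_\delta=1$ otherwise. The number $e$ and the isomorphism class of $P$ are uniquely determined.
\end{itemize}
For $n\ge4$, the lattices $P$ in (c) are precisely the submodule lattices of the modules $R^n$, where $R$ is a finite chain ring of length $m$.
\end{theo}

\subsection{Lattices of rank two}

\begin{prop}\label{tree}
Up to isomorphism, $T(q_0,\dots,q_{s-1})$ is the unique semi-primary lattice of type $(s,s)$ with order sequence $(q_0,\dots,q_{s-1})$.
\end{prop}

\begin{proof}
We first check that it is such a lattice. Let $o$ be the root. Our set is the interval from $(o,0)$ to $(o,2s)$ in the ordered set of all pairs $(v,a)$ with $a\equiv|v|\pmod2$. Let $(v,a)$ and $(w,b)$ be incomparable, put $c=(a+b+d_T(v,w))/2$, and let $x$ be the vertex on the path from $v$ to $w$ with $d_T(v,x)=c-a$. Then $(x,c)$ is an upper bound of both. It is the least one, since for every vertex $y$ the path from $y$ to $v$ or the path from $y$ to $w$ passes through $x$.

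The involution $(v,a)\mapsto(v,2s-a)$ reverses the order. So the meet exists too, and its second coordinate is $(a+b-d_T(v,w))/2$. Thus the second coordinate is a strictly increasing valuation, and the lattice is modular.

The lower covers of $(v,a)$ are the pairs $(w,a-1)$ of the lattice with $w$ adjacent to $v$. Hence $(v,a)$ has height $a$, and $(v,|v|)$ is a cycle. If $a>|v|$, then $|v|<s$ and all $q_{|v|}+1\ge2$ neighbors of $v$ give lower covers, whose meet is $(v,a-2)$. So every join-irreducible element is a cycle. Being self-dual, the lattice is semi-primary. By Lemma \ref{shift}(a), $(v,|v|+2k)$ has type $(|v|+k,k)$. This gives the type of the lattice and its order sequence.

Now let $L$ be any semi-primary lattice with these data. Its cycles form a tree with root $0$, and the root has $q_0+1$ children. A cycle $v$ of height $0<\delta<s$ has $q_\delta+1$ upper covers, by Lemmas \ref{rect} and \ref{frame}(c). Exactly one of them, namely $v\vee\sigma0$, is not a cycle. So the tree is the one in the definition.

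By repeated use of Lemma \ref{shift}(b), the map $\rho^k$ is an isomorphism from $[\sigma^k0,1]$ onto $[0,\sigma^{s-k}0]$ for $k\le s$. By (\ref{adj}) its inverse is $\sigma^k$. An element $x$ has type $(\delta+k,k)$ if and only if $x\ge\sigma^k0$ and $\rho^kx$ is a cycle of height $\delta$. Hence every element of $L$ is uniquely of the form $\sigma^kv$ with a cycle $v$ and $0\le k\le s-h(v)$. For two such elements,
\[
\sigma^kv\le\sigma^lw\iff k\le l\text{ and }\rho^{l-k}v\le w\iff h(v)-h(v\wedge w)\le l-k.
\]
Since $d_T(v,w)=h(v)+h(w)-2h(v\wedge w)$, the map $\sigma^kv\mapsto(v,h(v)+2k)$ is an isomorphism onto $T(q_0,\dots,q_{s-1})$.
\end{proof}

\subsection{Lattices of rank at least three}

In contrast to rank two, few order sequences are possible here.

\begin{lemma}\label{periodic}
Let $L$ be semi-primary of type $(s^n)$ with $n\ge3$.
\begin{itemize}
\item[(a)] If $L$ has an order sequence, then either all $q_\delta$ equal $1$, or $q_0\geq2$ and there is a unique $e\in\{1,\dots,s\}$ with $q_\delta=q_0$ for $e\mid\delta$ and $q_\delta=1$ otherwise.
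\item[(b)] $L$ is primary if and only if it has an order sequence $(q,\dots,q)$ with $q\ge2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_n$ be any basis of $1$. For $0\le\gamma\le\delta<s$ put $u=z_1(\delta+1)\vee z_2(\gamma+1)\vee z_3(1)$. Lemma \ref{geom}(a) in $[\rho u,u]$ shows:
\begin{equation}\label{triple}
\text{if two of $q_{12}(\delta-\gamma)$, $q_{23}(\gamma)$, $q_{13}(\delta)$ exceed $1$, all three are equal.}
\end{equation}

(a) Taking $\gamma=0$ gives $q_\delta\in\{1,q_0\}$. Suppose that $q_0>1$. Let $e$ be the least positive index with $q_e>1$, or $e=s$ if there is none. For $e\le\delta<s$, taking $\gamma=e$ shows that $q_\delta>1$ if and only if $q_{\delta-e}>1$. This proves (a).

(b) If $L$ is primary, then all $q_{ij}(\delta)$ exceed $1$. By Lemma \ref{geom}(a) and (d), the $q_{ij}(0)$ have a common value $q$ which does not depend on the basis. By (\ref{triple}) with $\gamma=0$, also $q_{12}(\delta)=q$, and Lemma \ref{rect} gives the order sequence. Conversely, an interval $[x,y]$ of length two which is not a chain is contained in $[\rho y,y]$. For the order sequence $(q,\dots,q)$ it therefore has $q+1$ atoms, by Lemma \ref{geom}(d).
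\end{proof}

\begin{lemma}\label{subdiv}
A subdivision $P\langle e,s\rangle$ has the following properties.
\begin{itemize}
\item[(a)] It is a semi-primary lattice of type $(s^n)$. Joins are componentwise, and $h(X)=\sum_{i<e}h(X_i)$.
\item[(b)] $X$ is a cycle if and only if $X_0$ is. A cycle $X$ of height $k$ has $h(X_i)=\lceil(k-i)/e\rceil$ for $i<e$, so it is determined by $X_0$ and $k$.
\item[(c)] It has an order sequence $(q_\delta)$ if and only if $P$ has an order sequence $(p_\delta)$. Then $q_\delta=p_{\delta/e}$ for $e\mid\delta$, and $q_\delta=1$ otherwise.
\item[(d)] The joins of cycles of height $\equiv1\pmod e$ form an ordered set isomorphic to $P$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $M$ be defined like $P\langle e,s\rangle$, but without the condition $X_s=0$. Through its first $e$ entries, $M$ is the sublattice of $P^e$ given by $X_0\ge\dots\ge X_{e-1}\ge\rho X_0$. So $M$ is modular.

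For $X\in M$ let $X'=(X_1,X_2,\dots)\in M$. Then
\begin{equation}\label{product}
[X',X]\cong\prod_{i<e}[X_{i+1},X_i].
\end{equation}
Each factor is an interval of $[\rho X_0,X_0]$, so (\ref{product}) is complemented, of length $\rk X_0$. If $Y\vee X'=X$, then $X_i=Y_i\vee X_{i+1}$ for all $i$, and descending induction gives $Y=X$. Hence all lower covers of $X$ lie above $X'$. It follows that $\rho X=X'$ in $M$, and that $M$ has the stated height function.

By (\ref{product}), $X$ has exactly one lower cover if and only if $X_0$ is a nonzero cycle. This property passes to all nonzero elements below $X$. So the join-irreducible elements of $M$ are cycles, and $X$ is a cycle exactly when $X_0$ is. By (\ref{adj}), reversing the first $e$ entries identifies $M^*$ with the lattice constructed in the same way from $P^*$. Therefore $M$ is semi-primary. Lemma \ref{shift}(a), in $M$ and in $P$, now gives
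\begin{equation}\label{types}
\tp(X)'_{i+1}=\rk X_i,\qquad h(X_i)=\sum_{j\ge0}\tp(X)'_{i+je+1}.
\end{equation}
So $M$ has type $((me)^n)$, and its interval $P\langle e,s\rangle=[0,\sigma^s0]$ has type $(s^n)$. This proves (a), and (\ref{types}) completes (b).

For $x\in P$ let $\iota(x)$ be the element of $M$ with first $e$ entries $x,\rho x,\dots,\rho x$. Since $\iota(x)_s=\rho^mx=0$, the map $\iota$ is a join-preserving order embedding of $P$ into $P\langle e,s\rangle$. By (b), it maps the nonzero cycles of $P$ onto the nonzero cycles of height $\equiv1\pmod e$. This proves (d).

By (\ref{types}), the length of the factor $[X_{i+1},X_i]$ in (\ref{product}) is the number of nonzero parts of $\tp(X)$ which are congruent to $i+1$ modulo $e$. Let $X$ have type $(\delta+1,1)$. If $e\nmid\delta$, then (\ref{product}) is a product of two two-element chains, and $X$ has two lower covers. If $e\mid\delta$, then (\ref{product}) is isomorphic to $[\rho X_0,X_0]$, and $X_0$ has type $(\delta/e+1,1)$. Every $x\in P$ of a type $(\gamma+1,1)$ occurs in this way, since $\iota(x)$ has type $(\gamma e+1,1)$. This proves (c).
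\end{proof}

To recognize a given lattice as a subdivision, we color its covering pairs. If $y$ covers $x$, then a cycle $w$ with $w\le y$ and $w\not\le x$ is called a \emph{witness} of the pair. Every covering pair has a witness.

\begin{lemma}\label{color}
Let $L$ have an order sequence with $q_\delta=1$ whenever $e\nmid\delta$. Then all witnesses of a covering pair have the same height modulo $e$.
\end{lemma}

\begin{proof}
Let $y$ cover $x$, let $z$ be a witness of minimal height, and let $w\ne z$ be another witness. Since $\rho z,\rho w\le\rho y\le x$, the cycles $z$ and $w$ are incomparable. So $v=w\vee z$ is not a cycle. As $\rho v=\rho w\vee\rho z$, the interval $[\rho v,v]$ has length two, and $w\vee\rho v$ and $z\vee\rho v$ are distinct lower covers of $v$. The element $x\wedge v$ is a third one. If $(a,b)$ is the type of $v$, we conclude that $q_{a-b}>1$, and so $a\equiv b\pmod e$.

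The number $a$ is the least exponent with $\rho^av=0$, hence $a=h(w)$. From $a+b\le h(w)+h(z)$ we get $b\le h(z)\le a$. Let $v_1,v_2$ be a basis of $v$ with heights $a,b$. If $v_2\not\le x$, then $h(z)=b$ by minimality. If $v_2\le x$, then $v\wedge\sigma^{a-1}0\le\rho v_1\vee v_2\le x$ by Lemma \ref{shift}(a), and so $h(z)=a$. In both cases $h(z)\equiv h(w)\pmod e$.
\end{proof}

\begin{prop}\label{recog}
Let $L$ have type $(s^n)$ with $n\ge2$, and let $1\le e\le s$. If $L$ has an order sequence with $q_\delta=1$ whenever $e\nmid\delta$, then $L$ is isomorphic to a subdivision $P\langle e,s\rangle$.
\end{prop}

\begin{proof}
Call a cycle \emph{red} if its height is $\equiv1\pmod e$, and call a covering pair red if its witnesses are red. By Lemma \ref{color}, one red witness suffices. Let $\fl x$ be the join of the red cycles below $x$, and let $P=\{\fl x:x\in L\}$. This is a lattice with the joins of $L$, in which the meet of $\fl x$ and $\fl y$ is $\fl{x\wedge y}$.

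For $x'\le x$ we have $\fl{x'}=\fl x$ if and only if $[x',x]$ contains no red covering pair. Indeed, a witness of such a pair is a red cycle below $x$ and not below $x'$. Conversely, such a cycle is a witness for some step of any maximal chain from $x'$ to $x$.

Now let $x'=\fl x$ and $y\in L$. Meeting with $x$ sends each covering pair of $[x'\vee y,x\vee y]$ to a covering pair of $[x',x]$, and a witness of the latter is a witness of the former. So $[x'\vee y,x\vee y]$ contains no red pair, that is, $\fl{x\vee y}=\fl{\fl x\vee y}$. Using this twice gives $\fl{x\vee y}=\fl x\vee\fl y$. Thus $x\mapsto\fl x$ is a lattice homomorphism from $L$ onto $P$.

A surjective homomorphism preserves modularity, independence, cycles, and cycles of the dual lattice. Hence $P$ is semi-primary. A cycle of height $k$ is mapped to a cycle of height $\lceil k/e\rceil$ in $P$, so $P$ has type $(m^n)$ with $m=\lceil s/e\rceil$. Write $\rho_P$ for the operator $\rho$ of $P$. Then $\rho_P\fl x=\fl{\rho^ex}$, since both sides preserve joins and they agree on cycles. We obtain a join-preserving map
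\[
\Phi:L\to P\langle e,s\rangle,\qquad x\mapsto(\fl x,\fl{\rho x},\fl{\rho^2x},\dots).
\]
Apply the identity $\sum_{i<e}\lceil(k-i)/e\rceil=k$ to the heights of the members of a basis of $x$. This shows that $\Phi$ preserves heights. If $\Phi(x)\le\Phi(y)$, then $\Phi(x\vee y)=\Phi(y)$, hence $h(x\vee y)=h(y)$ and $x\le y$. So $\Phi$ is an order embedding.

For surjectivity it suffices to show that every nonzero cycle $X$ of $P\langle e,s\rangle$ lies in the image. Let $k=h(X)\le s$. The element $X_0$ is join-irreducible in $P$, so it is a red cycle of $L$. Its height in $P$ is $\lceil k/e\rceil$, so its height in $L$ is $(\lceil k/e\rceil-1)e+1\le k$. By Lemma \ref{rect} it lies below a cycle $z$ of $L$ of height $k$, and then $\fl z=X_0$. By Lemma \ref{subdiv}(b), $\Phi(z)=X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{class}]
By Theorem \ref{main}, we have to find the semi-primary lattices of type $(s^n)$ which have an order sequence. The case $n=1$ is clear, and the case $n=2$ is Proposition \ref{tree}.

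Let $n\ge3$. The product of $n$ chains of length $s$ is distributive and semi-primary, so its order sequence is $(1,\dots,1)$. The other lattices in (c) have the stated order sequences by Lemmas \ref{periodic}(b) and \ref{subdiv}. The order sequence determines $e$, and then $P$ is determined by Lemma \ref{subdiv}(d).

Conversely, let $L$ have an order sequence, and apply Lemma \ref{periodic}(a). If all $q_\delta$ equal $1$, then Proposition \ref{recog} gives $L\cong P\langle s,s\rangle$, where $P$ has type $(1^n)$ and order sequence $(1)$. So $P$ is Boolean, and $L$ is the lattice of decreasing $s$-tuples of subsets of an $n$-set. This is the product of $n$ chains of length $s$. Otherwise Proposition \ref{recog} applies with the number $e$ of Lemma \ref{periodic}(a). By Lemma \ref{subdiv}(c), $P$ has the order sequence $(q_0,\dots,q_0)$, so it is primary.

Finally, let $n\ge4$. The \emph{geometric dimension} of a primary lattice is the number of cycles of maximal height in a basis of $1$, so for $P$ it equals $n$. A primary lattice of geometric dimension at least four is Arguesian \cite{Monk}. A primary Arguesian lattice of geometric dimension at least three is isomorphic to the submodule lattice of a finitely generated module over a completely primary uniserial ring \cite{JM}. A basis of $1$ decomposes this module into $n$ cyclic modules of length $m$. So it is $R^n$, where $R$ is the quotient of the ring by the $m$-th power of its maximal ideal. The ring $R$ is finite, since the submodules $R(1,a,0,\dots,0)$, $a\in R$, are distinct.

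Conversely, for a finite chain ring $R$ of length $m$, the submodule lattice of $R^n$ is semi-primary \cite[Theorem 6.7]{JM} and has type $(m^n)$. It is primary because a two-dimensional space over the residue field has at least three subspaces of dimension one.
\end{proof}

\begin{example}
Let $P$ be the subspace lattice of a finite projective plane which is not isomorphic to its dual, such as the Hall plane of order $9$. For every $s$, the lattice $P\langle s,s\rangle$ is enumerable and satisfies (\ref{beta}). Its intervals $[0,\sigma0]$ and $[\rho1,1]$ are both isomorphic to $P$, and an anti-automorphism would interchange them. So the lattice is not self-dual, and \cite[Theorem 4.2]{KS} does not apply to it. For $s\ge2$ it is not $q$-regular either.
\end{example}

\begin{example}
Let $P$ be the subspace lattice of $\mathbb F_q^n$. Then $P\langle s,s\rangle$ consists of the flags $X_0\ge\dots\ge X_{s-1}$, its metric is $\sum_id(X_i,Y_i)$, and the type of a flag records its dimensions. Codes of constant type in this lattice are therefore codes of flags, as proposed for network coding in \cite{LNV}. The order sequence is $(q,1,\dots,1)$, and Theorem \ref{sphere} gives their sphere sizes.

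For instance, let $n=3$, $s=2$ and $\varphi=\mu=(2,1)$, the type of an incident point-line pair. The partitions $\vartheta=(0),(1),(2),(1,1),(2,1)$ contribute
\begin{multline*}
(q+1)(q^2+q+1)+(q+1)^3(t-1)+(q+1)t(t-1)\\
+(q+1)(t-1)(t-q)+t(t-1)^2=t^3+2qt^2+(q^3+2q^2)t.
\end{multline*}
So a given pair has $2q$ pairs at distance $2$ and $q^3+2q^2$ pairs at distance $4$.
\end{example}

\end{document}
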